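# PESTO: Exact Minimax Rates for Offline Assortment Learning under Coverage at the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Mo, Qi, Shi, Fang and Tarokh study offline assortment optimization when an optimal assortment is logged with probability $\mu>0$. Their method, PASTA, has regret $\widetilde O(\sqrt{D/(n\mu)})$ for $n$ samples and $D$ parameters, and they describe it as minimax optimal in model complexity. We determine how far this guarantee can be improved under the same assumption. For the multinomial logit model with $d$ features, the minimax regret at confidence $1-\delta$ is, up to universal constants,
$$\min\Big\{1,\sqrt{\log(\min\{d,1/\mu\}/\delta)\big/(n\mu)}\Big\}.$$
This holds for every sample size, with no bound on the features, parameters or number of items. The nested logit model has the same logarithmic dependence on its dimension. The latent class logit model does not: two classes and three features make it as hard as having no model. Finally, on an explicit multinomial logit instance, PASTA has regret of order $\min\{1,\sqrt{d/(n\mu)}\}$ for every critical value, so no tuning closes the gap.

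## 1 Introduction

A seller who chooses an assortment from past sales must compare options that were offered unevenly. Dong et al. [6, 7] showed that it is enough for one optimal assortment $s^\star$ to appear in the log with probability $\mu>0$. Their method, PASTA, maximizes worst-case revenue over a likelihood-ratio confidence set. With $D$ parameters its regret is $\widetilde O(\sqrt{D/(n\mu)})$.

They support the optimality of the factor $\sqrt D$ with a lower bound of order $\sqrt{d/n}$ for the multinomial logit (MNL) model [7, Theorem 5.4]. That construction has $\mu=1/d$, so its bound equals $1/\sqrt{n\mu}$. It leaves open whether the dimension costs anything once the expected number $n\mu$ of observations of $s^\star$ is fixed.

A second benchmark ignores the choice model and treats each assortment as a bandit arm. Lower confidence bounds then give regret $O(\sqrt{\log(1/\mu)/(n\mu)})$. Both guarantees deteriorate without limit if $n\mu$ stays fixed while data on other assortments accumulate.

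We show that the true rate is smaller than both for the MNL and nested logit (NL) models, but not for the latent class logit (LCL) model. The table gives the factor $L$ in the regret $\sqrt{L/(n\mu)}$ at fixed confidence. Here $K$ counts nests or classes, and boundedness constants inside logarithms are suppressed.

| Model | PASTA bound [7] | Model-free bound | Minimax (this paper) |
|---|---|---|---|
| MNL | $d\log(n/d)$ | $\log(1/\mu)$ | $\log(2\min\{d,1/\mu\})$ |
| NL | $(d+K)\log\frac{n}{d+K}$ | $\log(1/\mu)$ | $\log\min\{d+K,1/\mu\}$ |
| LCL ($K\ge2$, $d\ge3$) | $Kd\log\frac n{Kd}$ | $\log(1/\mu)$ | $\log(1/\mu)$ |

The upper bounds rest on a counting argument. A well-fitted model can be much less accurate than the sample mean on only about $D$ assortments. If we can find a list of $\mathrm{poly}(D)$ assortments that contains them, we can use sample means on the list and the fitted model elsewhere. The union bound then costs $\log D$. We find such a list by comparing real and simulated customers.

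**Major Contributions.** (1) We prove that PASTA loses a factor of order $\sqrt{d/\log d}$ or more, as does every max-min rule whose uncertainty set contains a maximum likelihood estimator (MLE). (2) We introduce *PEssimism with Screening, Then Optimization* (PESTO), which attains the minimax rates for MNL and NL without knowing $\mu$. (3) We prove matching lower bounds for all three models. For LCL, logarithmic dependence on the number of parameters is impossible even with features and parameters in the unit ball.

**Paper Organization.** Section 2 reviews related work. Section 3 states the problem and the lower bound for PASTA. Section 4 presents PESTO and its general guarantee. Section 5 gives the minimax rates, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Offline Assortment Optimization.** After [6], Han et al. [9] showed that in the featureless MNL model it suffices to cover each item of $s^\star$. Their rate grows polynomially with the assortment capacity. Lu et al. [11] extend this approach to robust objectives. Zhang et al. [16] treat MNL with features through local Fisher information. Their confidence bound has a logarithmic factor in the number of items and requires a burn-in condition that depends on $d$. These results use weaker coverage than ours and are complementary. They do not determine the rate under the assumption of [7].

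**Pessimism.** Rashidinejad et al. [14] obtain the rate $1/\sqrt{n\mu}$ up to logarithms for offline bandits. The model-free bound above is a routine weighted version of their analysis, and we do not claim it as new. Li, Ma and Srebro [10] show that $\ell_\infty$ confidence sets can improve on ellipsoids in linear contextual bandits. Our lower bound for PASTA holds for every shape and size of set, because it comes from bias of the MLE. The mechanism is the incidental-parameter effect of Neyman and Scott [13]; see [15] for bias in high-dimensional logistic regression.

**Screening and Estimation.** We borrow several tools. Isolating large coordinates by hashing goes back to [4], and Clarkson, Wang and Woodruff [5] combine random partitions with leverage scores for truncated quadratic losses. Contrasting real with simulated observations is the idea behind noise-contrastive estimation [8]. Our linearization of NL uses Berry's identity [2]. The auxiliary pilot estimator uses pairwise tests and majority votes in the manner of [3, 12]; Baraud and Chen [1] give related Hellinger bounds for regression in exponential families.

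## 3 Offline Assortment Optimization under Coverage at the Optimum

### 3.1 The Minimax Problem

Let $\mathbb S$ be a family of nonempty subsets of $[N]$. A choice model $p(a\mid s)$ is a distribution on $s\cup\{0\}$ for each $s\in\mathbb S$, where $0$ means no purchase. Revenues $r(s,a)\in[0,1]$ are known, with $r(s,0)=0$. Write
$$\mathcal V(s;p)=\sum_{a\in s}p(a\mid s)r(s,a),\qquad r_s=\max_{a\in s}r(s,a).$$

The true model $p_0$ lies in a known family $\mathcal P$, and $\mathcal V_0=\mathcal V(\cdot\,;p_0)$. The data are $n$ independent pairs $(S_i,A_i)$ with law $\pi_S(s)p_0(a\mid s)$. Let $n_s$ count the observations of $s$. The regret of $\widehat s$ is $\mathcal R(\widehat s)=\mathcal V_0(s^\star)-\mathcal V_0(\widehat s)$, where $s^\star$ maximizes $\mathcal V_0$.

In the MNL model, items have known features $x_j\in\mathbb R^d$, we set $x_0=0$, and $p(a\mid s;\theta)\propto\exp(x_a^\top\theta)$ for some $\theta\in\Theta\subseteq\mathbb R^d$.

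Throughout, $0<\mu\le1/2$ and $0<\delta\le1/4$. For a type of model, the *minimax regret* $\mathfrak M$ is the infimum of all $\varepsilon$ with the following property. For every specification of items, features, revenues, feasible assortments and parameter set, some possibly randomized rule satisfies $\mathbb P\{\mathcal R(\widehat s)>\varepsilon\}\le\delta$ whenever $p_0\in\mathcal P$ and $\pi_S(s^\star)\ge\mu$ for some optimal $s^\star$. Our rates are expressed through
$$\psi(M)=\min\left\{1,\sqrt{\frac{\log(\min\{M,1/\mu\}/\delta)}{n\mu}}\right\},\qquad 1\le M\le\infty .$$

**Notation.** The symbols $C,\lesssim,\gtrsim,\asymp$ involve only universal constants. Let $\sigma(t)=1/(1+e^{-t})$ and $\phi(t)=\min\{1,t^2\}$. The Hellinger distance is $h(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$, and $h_s(p,q)=h(p(\cdot\mid s),q(\cdot\mid s))$.

### 3.2 An Example Where No Critical Value Helps

PASTA returns
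$$\widehat s_\Omega\in\arg\max_{s\in\mathbb S}\ \inf_{\theta\in\Omega}\mathcal V(s;\theta),$$
where $\Omega$ consists of the parameters whose average log-likelihood is within a critical value $\alpha$ of the maximum. For every $\alpha\ge0$, this set contains the MLE.

**Theorem 3.1.** *Let $m=\min\{d-1,\lfloor n\mu\rfloor\}\ge1$. There is an uncapacitated MNL instance with $\Theta=[-1,1]^d$, true parameter $0$, all utilities in $[-2,2]$ and $\pi_S(s^\star)=\mu$, on which the following holds with probability at least $1-C/m$. Simultaneously for every $\Omega\subseteq\Theta$ that contains an MLE,*
$$\mathcal R(\widehat s_\Omega)\ge\frac1{1500}\sqrt{\frac m{n\mu}} .$$

The instance has $m$ rarely offered pairs of items, each with its own nuisance parameter. Overfitting these parameters biases a shared coefficient downward. The MLE then undervalues the best item, and pessimism lowers its value further.

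The theorem covers critical values chosen from the data, or even with knowledge of the truth. Thus the analysis in [7] is tight for PASTA up to a logarithm, and a better rate needs a different method.

## 4 Pessimism with Screening

### 4.1 PESTO Framework

Fix $\eta=\delta/6$. The method needs two properties of $\mathcal P$.

**Assumption 1.** There are $\Lambda,\kappa\ge1$ and an integer $J\ge1$ such that the following hold.

(I) [Pilot] For every fixed list $s_1,\dots,s_m$ with $m\le n$, there is an estimator $q\in\mathcal P$ based on independent choices $A_i\sim p_0(\cdot\mid s_i)$ such that, for every $p_0\in\mathcal P$, we have $\sum_i h_{s_i}^2(p_0,q)\le\Lambda$ with probability at least $1-\eta$.

(II) [Linear probe] Given $q\in\mathcal P$ and $(s,a)$, one can sample a matrix $Z_q(s,a)$ with $J$ columns. For each $p,q\in\mathcal P$ there is $\beta\in\mathbb R^J$ such that, for all $s$ and $A\sim p(\cdot\mid s)$,
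$$\kappa^{-1}h_s^2(p,q)\le\mathbb E\,\phi(\|Z_q(s,A)\beta\|_2)\le\kappa\, h_s^2(p,q).$$

For MNL, one such probe is the row $(x_a-x_{A'})^\top$, where $A'\sim q(\cdot\mid s)$ is a simulated choice. The vector $\beta$ is then the unknown parameter error (Lemma C.1).

Let $\mathbb S_3=\{s:n_s\ge3\}$ and $m_s=\lfloor n_s/3\rfloor$. Without looking at the choices, form three disjoint folds, each with $m_s$ observations of every $s\in\mathbb S_3$. Set
$$B=\lceil\kappa\Lambda^2/\eta\rceil,\qquad t=2\kappa\log(e\Lambda/\eta).$$

1. **Fit.** Compute the pilot $q$ from the first fold.

2. **Screen.** On the second fold, independently sample $Z_i=Z_q(S_i,A_i)$, and set $G_s=\sum_{i:S_i=s}Z_i^\top Z_i$. Assign each $s\in\mathbb S_3$ independently and uniformly to one of $B$ buckets. Let $\overline G_s$ be the sum of $G_{s'}$ over the bucket containing $s$. With $+$ denoting the pseudoinverse, form the list
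$$\mathcal L=\{s\in\mathbb S_3:\operatorname{tr}(\overline G_s^{\,+}G_s)\ge1/2\}.$$

3. **Bound.** Let $\overline V_3(s)$ and $\overline V(s)$ be the mean revenues of $s$ in the third fold and in the whole sample. Define
$$\ell_1(s)=\begin{cases}\overline V_3(s)-r_s\sqrt{\log(4JB/\eta)/(2m_s)},&s\in\mathcal L,\\[2pt] \mathcal V(s;q)-r_s\sqrt{2t/m_s},&s\in\mathbb S_3\setminus\mathcal L,\end{cases}$$
$$\ell_2(s)=\overline V(s)-r_s\sqrt{\log(2n/(n_s\eta))/(2n_s)},\qquad n_s\ge1.$$

4. **Optimize.** Return a maximizer $\widehat s$ of $\ell=\max\{0,\ell_1,\ell_2\}$, omitting undefined terms.

### 4.2 General Regret Guarantees

The main step is that the list is short and contains every assortment on which the pilot is unreliable.

**Lemma 4.1.** *Always $|\mathcal L|\le2JB$. Under Assumption 1, conditionally on $S_1,\dots,S_n$, with probability at least $1-3\eta$ the list contains every $s\in\mathbb S_3$ with $m_sh_s^2(p_0,q)\ge t$.*

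**Theorem 4.1.** *Under Assumption 1, if $\pi_S(s^\star)\ge\mu$, then with probability at least $1-\delta$,*
$$\mathcal R(\widehat s)\lesssim r_{s^\star}\sqrt{\frac{\min\{\kappa\log(\kappa J\Lambda/\delta),\ \log(1/(\mu\delta))\}}{n\mu}} .$$
*For an arbitrary choice model, maximizing $\max\{0,\ell_2\}$ gives the bound with the second term of the minimum.*

Only the logarithm of $\Lambda$ appears. Any pilot whose error is polynomial in the dimension therefore suffices.

## 5 Applications

### 5.1 Multinomial Logit (MNL) Model

**Theorem 5.1.** *For all $n,d\ge1$, we have $\mathfrak M_{\rm MNL}\asymp\psi(d)$. PESTO attains the upper bound for arbitrary features and $\Theta$. The lower bound holds with features and parameters in the unit ball.*

For example, take $n\mu=d-1$, fix $\delta$, and let $d\to\infty$. PESTO has regret $O(\sqrt{\log d/d})$ on every instance. By Theorem 3.1, PASTA has regret bounded away from zero on some instance, however it is tuned.

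**Remark.** The pilot in our proof is not computationally efficient. Suppose $\|x_j\|_2\le C_x$ and $\Theta$ is compact and convex with $\|\theta\|_2\le C_\Theta$. Then the MLE can serve as the pilot, with $\Lambda\lesssim d\log(2+nC_xC_\Theta)+\log(1/\eta)$. Indeed, log-probabilities are $2C_x$-Lipschitz and $\mathbb E\prod_i(p_\theta/p_0)^{1/2}\le e^{-\sum_ih_{s_i}^2}$, so Markov's inequality applies on a $1/(2nC_x)$-net. PESTO then needs only a convex program and linear algebra. Its guarantee has $d\log(2+nC_xC_\Theta)$ in place of $d$, inside the logarithm.

### 5.2 Latent Class Logit (LCL) Model

An LCL model is a mixture of $K$ MNL models with common features, unknown parameters $\theta_1,\dots,\theta_K\in\mathbb R^d$ and unknown weights. It has $D=Kd+K-1$ parameters.

**Theorem 5.2.** *(i) For $K\ge2$ and $d\ge3$, we have $\mathfrak M_{\rm LCL}\asymp\psi(\infty)$.*

*(ii) Let $2\le K\le d$, and restrict all features and class parameters to the unit ball. There is $\varepsilon_K>0$, depending only on $K$, such that the minimax regret is $\gtrsim\min\{\varepsilon_K,\psi(\binom d{K-1})\}$.*

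Part (i) uses parameters whose norm grows with $1/\mu$. Part (ii) shows that the difference from MNL persists without large norms. For $d=2(K-1)$, $\mu\le2^{-d}$ and large $n$, it gives regret $\gtrsim D^{1/4}/\sqrt{n\mu}$.

### 5.3 Nested Logit (NL) Model

The items are partitioned into known nests $B_1,\dots,B_K$. As in [7], the parameters are $\theta\in\mathbb R^d$ and $\lambda\in[1/C_\lambda,1]^K$. Treat no purchase as an extra nest $B_0=\{0\}$ with $\lambda_0=1$. For $a\in B_k\cap(s\cup\{0\})$, the model is $p(a\mid s)=P(k\mid s)\,p(a\mid k,s)$, where
$$v_k=\sum_{j\in B_k\cap(s\cup\{0\})}e^{x_j^\top\theta/\lambda_k},\qquad P(k\mid s)=\frac{v_k^{\lambda_k}}{\sum_{l=0}^Kv_l^{\lambda_l}},\qquad p(a\mid k,s)=\frac{e^{x_a^\top\theta/\lambda_k}}{v_k}.$$
MNL is the case $K=C_\lambda=1$.

**Lemma 5.1.** *Every NL family satisfies Assumption 1 with $J=(K+1)d+K$, $\kappa=10^3$ and $\Lambda=CC_\lambda(J+\log(1/\eta))$.*

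**Theorem 5.3.** *For $C_\lambda\ge2$,*
$$\psi(d+K)\lesssim\mathfrak M_{\rm NL}\lesssim\psi(C_\lambda(d+K)).$$
*PESTO attains the upper bound.*

The two sides match whenever $C_\lambda$ is at most a fixed power of $d+K$.

### 5.4 Minimax Optimality

All the minimax lower bounds use one design. Let $2\le M\le1/\mu$ and $\mathbb S=\{s_0,s_1,\dots,s_M\}$. Each $s_l$ with $l\ge1$ is logged with probability $\mu$, and any purchase from it earns $1$. The remaining probability goes to $s_0$, a single item with zero feature and zero revenue. In all three models, observations of $s_0$ carry no information.

**Lemma 5.2.** *Suppose that for each $\varepsilon\in(0,\varepsilon_0]$ there are models $p^{(0)},\dots,p^{(M)}\in\mathcal P$ with purchase probabilities $f^{(j)}_l\in[1/4,3/4]$ on $s_l$, $l\in[M]$. Suppose the models agree on which item is bought given a purchase, and that for every $j\in[M]$,*
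$$f_j^{(j)}\ge\max_{l\in[M]\setminus\{j\}}f_l^{(j)}+\varepsilon,\qquad\sum_{l=1}^M\big(f_l^{(j)}-f_l^{(0)}\big)^2\le6\varepsilon^2 .$$
*Then $\mathfrak M\ge\min\{\varepsilon_0,\frac1{20}\sqrt{\log(M/\delta)/(n\mu)}\}$, even if $\pi_S$ is known.*

The three models differ in how large $M$ can be. We construct $M=2d$ alternatives for MNL, $M=\max\{2d,K\}$ for NL, and arbitrarily many for LCL.

## 6 Conclusion

Under coverage at the optimum, the factor $\sqrt D$ in the guarantee of [7] can be reduced to $\sqrt{\log\min\{D,1/\mu\}}$ for MNL and NL, and no further. PASTA cannot achieve this reduction, and for LCL no method can. We leave open the exact LCL rate under a fixed norm bound, and whether a polynomial-time pilot can remove the iterated logarithm in the remark of Section 5.1.

## Appendix A. Proofs of Results in Sections 3 and 4

### A.1 Proof of Theorem 3.1

**The instance.** Write $\theta=(\beta,\gamma_1,\dots,\gamma_{d-1})$. Set $\zeta=\sqrt{m/(n\mu)}\le1$ and $b=1/100$.

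- Item 1 has utility $\zeta\beta$ and revenue $1$.
- Item 2 has utility $0$ and revenue $r_2=\sigma(-\zeta b)<1/2$.
- For $j\in[m]$, the pair $s_j=\{j^+,j^-\}$ has utilities $\beta\pm\gamma_j$ and zero revenues.

Log $\{1\}$ with probability $\mu$, each $s_j$ with probability $1/(2n)$, and $\{2\}$ otherwise.

Adding zero-revenue items never raises MNL revenue. At the true parameter, $\{1\}$ is therefore optimal with revenue $1/2$, and any assortment containing item 2 earns at most $(1+r_2)/3$. The regret of such an assortment is at least
$$(1/2-r_2)/3\ge\zeta b/15=\zeta/1500.$$
It remains to show that $\widehat s_\Omega$ contains item 2.

**Bias of the MLE.** Let $Y_s$ count the purchases from $s$. The derivative of the total log-likelihood in $\beta$ is
$$\Xi(\theta)=\zeta\big(Y_{\{1\}}-n_{\{1\}}\sigma(\zeta\beta)\big)+\sum_{j=1}^m\Big(Y_{s_j}-n_{s_j}\sigma\big(\beta+\log(2\cosh\gamma_j)\big)\Big).$$

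Let $F$ count the pairs that were offered exactly once and led to a purchase. For such a pair the likelihood is strictly monotone in $\gamma_j$, so every MLE has $|\widehat\gamma_j|=1$. The quantity $\sigma(\log(2\cosh\gamma))$ has minimum $2/3$ at $\gamma=0$ and exceeds $3/4$ at $|\gamma|=1$. Since $\sigma$ is increasing and $1/4$-Lipschitz, any MLE with $\widehat\beta\ge-b$ satisfies
$$\Xi(\widehat\theta)\le\Xi(0)+\frac b4Q-\frac F{12},\qquad Q=\zeta^2n_{\{1\}}+\sum_jn_{s_j}.\tag{1}$$

The variable $\Xi(0)$ has mean $0$ and variance at most $m$. The variable $Q$ has mean $3m/2$ and variance at most $3m/2$. Also
$$\mathbb EF=\frac m3\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac m6 .$$
Resampling one observation changes $F$ by at most $2$, and changes it with probability at most $m/n$. The Efron–Stein inequality gives $\operatorname{Var}F\le2m$.

By Chebyshev's inequality, with probability at least $1-C/m$ we have $\Xi(0)\le m/400$, $Q\le2m$ and $F\ge m/8$. The right side of (1) is then at most $m(\frac1{400}+\frac1{200}-\frac1{96})<0$. Decreasing $\widehat\beta$ would be feasible and would increase the likelihood, a contradiction. Hence every MLE has $\widehat\beta<-b$.

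**The decision.** On this event, let $\Omega$ contain an MLE, and put $v=\inf_{\Omega}e^{\zeta\beta}<e^{-\zeta b}$. The revenues of $\{1\}$ and $\{1,2\}$ both increase with $\beta$, so their worst-case values are $v/(1+v)$ and $(v+r_2)/(2+v)$. The second is strictly larger, because $v/(1+v)<r_2$. Under every parameter, an assortment without item 2 earns no more than $\{1\}$. Thus every max-min solution contains item 2. ∎

### A.2 Proof of Lemma 4.1

Within a bucket, the nonnegative numbers $\operatorname{tr}(\overline G_s^{\,+}G_s)$ sum to the rank of the bucket's matrix, which is at most $J$. Each bucket thus contributes at most $2J$ assortments.

With probability at least $1-\eta$, the pilot satisfies $\sum_sm_sh_s^2(p_0,q)\le\Lambda$. Condition on such a first fold. Call $s$ *bad* if $m_sh_s^2(p_0,q)\ge t$. Since $t\ge1$, at most $\Lambda$ assortments are bad.

Take $\beta$ from Assumption 1(II) for the pair $(p_0,q)$. On the second fold put $X_s=\sum_{i:S_i=s}\phi(\|Z_i\beta\|_2)$. Fix a bad $s$. By independence and the inequality $e^{-x}\le1-x/2$ on $[0,1]$,
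$$\mathbb P(X_s<1)\le e\,\mathbb Ee^{-X_s}\le e\cdot e^{-t/(2\kappa)}=\eta/\Lambda .$$
Let $X_s'$ be the sum of $X_{s'}$ over the other members of the bucket of $s$. Then
$$\mathbb P(X_s'\ge1)\le\mathbb EX'_s\le\kappa\Lambda/B\le\eta/\Lambda .$$

With probability at least $1-2\eta$, every bad $s$ therefore has $X_s\ge1>X_s'$. No term of $X_s'$ is then truncated, so
$$\beta^\top G_s\beta\ge1>\beta^\top(\overline G_s-G_s)\beta.$$
Since $0\preceq G_s\preceq\overline G_s$, it follows that
$$\operatorname{tr}(\overline G_s^{\,+}G_s)\ge\big\|(\overline G_s^{\,+})^{1/2}G_s(\overline G_s^{\,+})^{1/2}\big\|_{\rm op}\ge\frac{\beta^\top G_s\beta}{\beta^\top\overline G_s\beta}>\frac12 .$$
Thus $s\in\mathcal L$. ∎

### A.3 Proof of Theorem 4.1

Condition on $S_1,\dots,S_n$. We show that each estimate in Step 3 differs from $\mathcal V_0(s)$ by at most the penalty subtracted from it.

- For $s\in\mathbb S_3\setminus\mathcal L$, use Lemma 4.1 and $|\mathcal V(s;q)-\mathcal V_0(s)|\le\sqrt2\,r_sh_s(p_0,q)$. The failure probability is at most $3\eta$.
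- For $s\in\mathcal L$, the third fold is independent of $\mathcal L$. Hoeffding's inequality and $|\mathcal L|\le2JB$ give total failure probability at most $\eta$.
- For $\ell_2(s)$, Hoeffding's inequality gives failure probability at most $\eta n_s/n$. These sum to $\eta$.

Outside these events, $\ell\le\mathcal V_0$ everywhere. Hence
$$\mathcal R(\widehat s)\le\mathcal V_0(s^\star)-\ell(\widehat s)\le\mathcal V_0(s^\star)-\ell(s^\star),$$
which is at most twice the smaller penalty at $s^\star$.

If $n\mu<8\log(1/\eta)$, the claimed bound follows from $\mathcal R\le r_{s^\star}$. Otherwise, Chernoff's inequality gives $n_{s^\star}\ge n\mu/2\ge3$ except with probability $\eta$, and then $m_{s^\star}\ge n\mu/10$. Both $t$ and $\log(4JB/\eta)$ are $\lesssim\kappa\log(\kappa J\Lambda/\delta)$, so substitution proves the bound. The total failure probability is at most $6\eta=\delta$. The argument for $\ell_2$ does not use Assumption 1. ∎

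## Appendix B. Proofs of Results in Section 5

### B.1 Proof of Lemma 5.1

Let $k=k(a)$ denote the nest of $a$. Only nests meeting $s\cup\{0\}$ are considered. Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $e_0=0$. Define
$$z_p(s,a)=\big(x_a,\ e_k\log p(a\mid k,s)\big)\in\mathbb R^{d+K},\qquad y(a)=e_k\otimes x_a\in\mathbb R^{Kd}.$$
For NL models $p,p'$ with parameters $(\theta,\lambda)$ and $(\theta',\lambda')$, put
$$w=\log\frac{p'(a\mid k,s)}{p(a\mid k,s)},\qquad u=\log\frac{P'(k\mid s)}{P(k\mid s)}+\lambda_k'w .$$
The definition of the model gives Berry's identity
$$\log P(k\mid s)+\lambda_k\log p(a\mid k,s)=x_a^\top\theta-\log\sum_lv_l^{\lambda_l}.$$
Consequently,
$$\log\frac{p'(a\mid s)}{p(a\mid s)}=u+(1-\lambda'_k)w,\qquad u=\beta_1^\top z_p(s,a)+c_s,\qquad w=\beta_2^\top y(a)+c_{s,k}.\tag{2}$$
Here $\beta_1=(\theta'-\theta,\lambda-\lambda')$ and $\beta_2=(\theta'/\lambda_k'-\theta/\lambda_k)_{k\in[K]}$ do not depend on $s$. The constant $c_s$ does not depend on $a$, and $c_{s,k}$ depends on $a$ only through its nest.

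**The linear probe.** Given $q,s,a$, draw $A'\sim q(\cdot\mid s)$ and $A''\sim q(\cdot\mid k(a),s)$. Let $Z_q(s,a)$ have the two rows
$$\big(z_q(s,a)-z_q(s,A'),\ 0\big)\qquad\text{and}\qquad\big(0,\ y(a)-y(A'')\big).$$
Apply (2) with $(q,p)$ in place of $(p,p')$, and set $\beta=(\beta_1,\beta_2)$. Fix $s$, drop it from the notation, and let $A\sim p$. Then
$$Z\beta=\big(u(A)-u(A'),\ w(A)-w(A'')\big).$$
Let $E_1,E_2$ be the expectations of $\phi$ of these two coordinates, and let $E=\mathbb E\phi(\|Z\beta\|_2)$. We have $\max\{E_1,E_2\}\le E\le E_1+E_2$.

Let $P$ and $\lambda$ belong to $p$. Write $h=h(p,q)$, $\bar p(a)=P(k)q(a\mid k)$ and $\xi=h(p,\bar p)$. Since
$$\xi^2=\sum_kP(k)\,h^2\big(p(\cdot\mid k),q(\cdot\mid k)\big),$$
Lemma C.1 gives $\xi^2\le E_2\le18\xi^2$. The distance $h(\bar p,q)$ equals the distance between the nest marginals of $p$ and $q$, which is at most $h$. Hence $\xi\le2h$.

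Next, the function
$$q(a)e^{u(a)}=P(k)\,p(a\mid k)^{\lambda_k}q(a\mid k)^{1-\lambda_k}$$
lies pointwise between $p$ and $\bar p$. Let $\tilde p$ be its normalization. Normalizing a vector at most doubles its Euclidean distance from a given unit vector. Applied to square roots, this gives $h(\tilde p,p)\le2\xi$.

Let $\widetilde E_1$ be $E_1$ computed with $A\sim\tilde p$. Because $u-\log(\tilde p/q)$ is constant, Lemma C.1 gives
$$h(\tilde p,q)\le\widetilde E_1^{1/2}\le\sqrt{18}\,h(\tilde p,q).$$
Both $E_1$ and $\widetilde E_1$ are expectations of the same $[0,1]$-valued function of $A$. The triangle inequality therefore gives
$$|E_1^{1/2}-\widetilde E_1^{1/2}|\le\|\sqrt p-\sqrt{\tilde p}\|_2\le3\xi.$$
Combining these estimates,
$$h\le E_1^{1/2}+5\xi\le6E^{1/2},\qquad E_1^{1/2}\le\sqrt{18}(h+2\xi)+3\xi\le28h .$$
Thus $h^2/36\le E\le(784+72)h^2$, which proves Assumption 1(II).

**The pilot.** Let $\rho^2(p,p')=\sum_ih_{s_i}^2(p,p')$, and set
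$$g(p,p')=\Big\lfloor\frac{\rho^2(p,p')}{10C_\lambda}\Big\rfloor,\qquad g_0=\lceil C(J+\log(1/\eta))\rceil,$$
with $C$ sufficiently large. When $g(p,p')\ge g_0$, let $R$ contain each index independently with probability $1/g(p,p')$. Holding the data fixed, define
$$T(p,p')=\mathbb P_R\Big\{\sum_{i\in R}\log\frac{p'(A_i\mid s_i)}{p(A_i\mid s_i)}\ge0\Big\}.$$

Call $p$ *undefeated* if $T(p,p')<1/2$ for all $p'\in\mathcal P$ with $g(p,p')\ge g_0$. The pilot is any undefeated model, or an arbitrary model if none exists. Since $T(p,p')+T(p',p)\ge1$, two undefeated models satisfy $\rho^2<10C_\lambda g_0$. It suffices to prove that $p_0$ is undefeated with probability at least $1-\eta$.

Fix an integer $g\ge g_0$. Assign the indices independently and uniformly to blocks $R_1,\dots,R_g$. For each fixed partition, define two statistics as in Lemma C.2, padding vectors with zeros to dimension $J$:

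- $W_1$ is computed from the vectors $\sum_{i\in R_b}z_{p_0}(s_i,A_i)$.
- $W_2$ is computed from the vectors $\sum_{i\in R_b}y(A_i)$, using their conditional laws given all the chosen nests.

Let $\overline W_1,\overline W_2$ be their averages over the partition. Lemma C.2, Jensen's inequality and Markov's inequality give
$$\mathbb P(\overline W_j\ge g/8)\le2^{-g/16}(10^4eg/J)^Je^{g/100}\le e^{-g/50},\qquad j=1,2.$$
Summing over $g\ge g_0$, with probability at least $1-\eta$ we have $\overline W_1,\overline W_2<g/8$ for every such $g$. Work on this event.

Take any $p'$ with $g(p_0,p')=g\ge g_0$, and use (2) with $p=p_0$. Under $p_0$, for any fixed assortment $s$,
$$\mathbb E\big[e^{(1-\lambda_k')w}\mid k\big]\le1,\qquad\mathbb Ee^{u/2}\le1-h_s^2(p_0,p')/C_\lambda.\tag{3}$$
The first bound is Jensen's inequality. For the second, let $h_k$ be the within-nest Hellinger distance. Jensen's inequality gives
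$$\mathbb E[e^{\lambda_k'w/2}\mid k]\le(1-h_k^2)^{\lambda_k'}\le1-h_k^2/C_\lambda .$$
Now sum with weights $\omega_k=\sqrt{P_0(k\mid s)P'(k\mid s)}$, using $\sum_k\omega_k\le1$ and $\sum_k\omega_k(1-h_k^2)=1-h_s^2$.

Let $U_b$ and $U_b'$ be the sums of $u$ and of $(1-\lambda'_k)w$ over block $b$. If the block's log-likelihood ratio $U_b+U_b'$ is nonnegative, one of two cases occurs.

*Case 1: $U_b'\ge\log200$.* By (3), this event has conditional probability at most $1/200$ given the nests. By (2), it is a halfspace event for $\sum_{i\in R_b}y(A_i)$, with a direction common to all blocks. At most $W_2$ blocks fall in this case.

*Case 2: $U_b\ge-\log200$.* This is a halfspace event for $\sum_{i\in R_b}z_{p_0}(s_i,A_i)$, with the common direction $\beta_1$. Let $\tau_b$ be its probability for the fixed partition. At most $W_1$ blocks with $\tau_b\le1/200$ fall in this case. For the other blocks, (3) gives
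$$\mathbf 1\{\tau_b>1/200\}\le200\tau_b\le200^{3/2}\prod_{i\in R_b}\big(1-h_{s_i}^2/C_\lambda\big).$$
The average of the right side over partitions is
$$200^{3/2}\prod_i\Big(1-\frac{h_{s_i}^2}{gC_\lambda}\Big)\le200^{3/2}e^{-10}<\frac14 .$$

Each $R_b$ has the law of $R$. Therefore $T(p_0,p')\le(\overline W_1+\overline W_2)/g+1/4<1/2$, and $p_0$ is undefeated. ∎

### B.2 Proof of Lemma 5.2

Let $\varepsilon$ be the claimed bound, and let $\mathbb P_j$ be the law of the data under $p^{(j)}$. The symmetrized Kullback–Leibler divergence between Bernoulli laws with means $a,b$ is
$$(a-b)\log\frac{a(1-b)}{b(1-a)}.$$
For $a,b\in[1/4,3/4]$ it is at most $\frac{16}3(a-b)^2$. Hence, for every $j\in[M]$,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le32n\mu\varepsilon^2<\tfrac18\log(M/\delta).$$

For any rule, some $j\in[M]$ has $\mathbb P_0(\widehat s=s_j)\le1/M$. If $\mathbb P_j(\widehat s=s_j)\ge1-\delta$, data processing bounds the same divergence below by
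$$\frac14\log\frac{(1-\delta)(M-1)}\delta\ge\frac14\log\frac{3M}{8\delta}\ge\frac18\log\frac M\delta ,$$
where we used $M/\delta\ge8$. This is a contradiction. So under $p^{(j)}$, whose optimum $s_j$ has coverage $\mu$, the regret is at least $\varepsilon$ with probability greater than $\delta$. ∎

### B.3 Proofs of Theorems 5.1–5.3

The MNL and NL upper bounds follow from Theorem 4.1 and Lemma 5.1, since $\kappa\log(\kappa J\Lambda/\delta)\lesssim\log(C_\lambda(d+K)/\delta)$ and regret never exceeds $1$. The LCL upper bound is the last assertion of Theorem 4.1.

For the lower bounds we apply Lemma 5.2. Rounding $1/\mu$ down affects only constants. Unless stated otherwise, $s_j=\{j\}$.

**MNL.** Let $M=\min\{2d,\lfloor1/\mu\rfloor\}$, and let $x_1,\dots,x_M$ be distinct signed coordinate vectors. Take $\theta^{(0)}=0$ and $\theta^{(j)}=\sigma^{-1}(1/2+\varepsilon)x_j$. Under $\theta^{(j)}$, item $j$ has purchase probability $1/2+\varepsilon$. At most one item has probability $1/2-\varepsilon$, and the rest have $1/2$. The lemma applies with $\varepsilon_0=1/5$, and all norms are at most $1$.

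**NL.** The MNL subfamily gives the lower bound $\psi(d)$. For $K\ge2$, let $M=\min\{K,\lfloor1/\mu\rfloor\}$, set all features to zero, and let $s_j$ consist of two items from nest $j$. Its purchase probability is $2^{\lambda_j}/(1+2^{\lambda_j})$, and a purchase is split equally between the two items.

Take all $\lambda_j=1/2$ in $p^{(0)}$. In $p^{(j)}$, raise $\lambda_j$ until this probability has increased by $\varepsilon$. This is possible for $\varepsilon\le\varepsilon_0=0.08$, and it gives the lower bound $\psi(K)$. Finally, $\max\{\psi(d),\psi(K)\}\asymp\psi(d+K)$.

**LCL, part (i).** It suffices to treat $K=2$ and $d=3$. Let $M=\lfloor1/\mu\rfloor$. Choose distinct unit vectors $u_1,\dots,u_M\in\mathbb R^2$, and $\gamma>0$ with $u_j^\top u_l\le1-\gamma$ for $j\ne l$. Set $x_j=(u_j,1)$.

The first class has weight $1-4\varepsilon$ and parameter $0$. The second has weight $4\varepsilon$ and parameter
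$$\theta^{(0)}=(0,0,-\log(2M)),\qquad\theta^{(j)}=\gamma^{-1}\log(2M)\,(u_j,-1).$$
Under $\theta^{(j)}$ this class buys item $j$ with probability $1/2$. Its other purchase probabilities on $s_1,\dots,s_M$, including those under $\theta^{(0)}$, are at most $1/(2M)\le1/4$. The gap is therefore at least $\varepsilon$, and the sum of squared differences is at most
$$16\varepsilon^2\Big(\frac14+\frac1{4M}\Big)\le6\varepsilon^2.$$
The lemma applies with $\varepsilon_0=1/8$.

**LCL, part (ii).** Let $k=K-1$ and $\chi(z)=\sigma(z)-1/2=\frac12\tanh(z/2)$. We first claim that the vectors $(\chi(tl/k))_{l=1}^k$, $t\in(0,1]$, span $\mathbb R^k$. Suppose $\sum_la_l\chi(tl/k)=0$ for all such $t$. Every odd Taylor coefficient of $\tanh$ is nonzero, so $\sum_la_ll^{2i+1}=0$ for all $i\ge0$. This Vandermonde system forces $a=0$, which proves the claim.

There are thus $t_1,\dots,t_k\in(0,1]$ and real numbers $c_1,\dots,c_k$, depending only on $k$, with
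$$\sum_{i=1}^kc_i\,\chi(t_il/k)=\mathbf 1\{l=k\},\qquad l=0,1,\dots,k .$$
Let $M=\min\{\binom dk,\lfloor1/\mu\rfloor\}$, and set $x_j=\mathbf 1_{T_j}/\sqrt k$ for distinct $k$-subsets $T_j$ of $[d]$.

In $p^{(0)}$ all class parameters are zero. In $p^{(j)}$, class $i\le k$ has weight $\varepsilon|c_i|$ and parameter $\operatorname{sgn}(c_i)t_ix_j$. The last class has parameter $0$ and the remaining weight. Since $\chi$ is odd and $x_l^\top x_j=|T_l\cap T_j|/k$, we get
$$f_l^{(j)}=\tfrac12+\varepsilon\mathbf 1\{l=j\}.$$
The lemma applies with $\varepsilon_0=\varepsilon_K=\min\{1/4,1/\sum_i|c_i|\}$. ∎

## Appendix C. Technical Lemmas

**Lemma C.1.** *Let $P,Q$ be positive distributions on a finite set, and let $u=\log(P/Q)$. For independent $A\sim P$ and $A'\sim Q$,*
$$h^2(P,Q)\le\mathbb E\,\phi\big(u(A)-u(A')\big)\le18h^2(P,Q).$$

*Proof.* Put $\nu=P\otimes Q$, $\nu'=Q\otimes P$ and $\Delta=\log(\nu/\nu')=u(A)-u(A')$. Swapping coordinates exchanges $\nu$ with $\nu'$ and negates $\Delta$. Thus
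$$h^2(\nu,\nu')=\tfrac12\sum(\nu+\nu')\big(1-\operatorname{sech}(\Delta/2)\big)=\mathbb E_\nu\big[1-\operatorname{sech}(\Delta/2)\big].$$
The left side equals $1-(1-h^2(P,Q))^2$, which lies between $h^2(P,Q)$ and $2h^2(P,Q)$. The inequalities $1+t^2/8\le\cosh(t/2)\le e^{t^2/8}$ give $\phi(t)/9\le1-\operatorname{sech}(t/2)\le\phi(t)$, and the result follows. ∎

**Lemma C.2.** *Let $X_1,\dots,X_g$ be independent, finitely supported random vectors in $\mathbb R^J$, with $g\ge J$. Put $F_b(\beta,t)=\mathbb P(\beta^\top X_b\ge t)$ and*
$$W=\max_{\beta\in\mathbb R^J}\#\{b:F_b(\beta,\beta^\top X_b)\le1/200\}.$$
*Then $\mathbb E\,2^{W/2}\le(10^4eg/J)^Je^{g/100}$.*

*Proof.* Let $X_b^1=X_b$, and draw independent copies $X_b^2,\dots,X_b^{100}$. Let $I_b(\beta)$ indicate that $j=1$ is the unique maximizer of $\beta^\top X_b^j$. If $F_b(\beta,\beta^\top X_b)\le1/200$, then $I_b(\beta)=1$ with conditional probability at least $1-99/200>1/2$, given $X_1,\dots,X_g$. Jensen's inequality therefore gives
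$$\mathbb E\,2^{W/2}\le\mathbb E\max_\beta2^{\sum_bI_b(\beta)} .$$

By exchangeability, we may replace the distinguished label $1$ in each block by an independent uniform label. Condition on all the vectors. Homogeneous halfspaces in $\mathbb R^J$ have VC dimension $J$. By the Sauer–Shelah lemma, the indicators $\mathbf 1\{\beta^\top(X_b^j-X_b^{j'})>0\}$ take at most $(10^4eg/J)^J$ patterns as $\beta$ varies.

For each pattern, each block has at most one label that is a unique maximizer. The expectation of $2^{\sum_bI_b}$ over the labels is thus at most $(1+1/100)^g$. Summing over patterns completes the proof. ∎
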